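# Calibrating Max-Type Tests in Moving-Average Panels: Bootstrap Accuracy versus the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, Peng and Yan (2025) test homogeneity in an $N\times T$ moving-average panel by bootstrapping the largest of $N$ sample means. We determine how accurately the law of this maximum can be estimated. Cross-sectional dependence is unrestricted, long-run variances are bounded below, and the row norms of the lag-$\ell$ coefficients are summable against $(1+\ell)^q$ for a known $q\ge1$. In root-mean-square Kolmogorov loss, the minimax rate is
$$(\log N/T^q)^{1/(2q+1)},$$
with no logarithmic gap. This holds for polynomially large $N$ given sufficiently many moments, and for Gaussian innovations when $\log N$ is at most a small power of $T$. A multilevel estimator attains the rate. For Gaussian panels with $\log N\le T^{1/4}$, the best bootstrap that applies common, data-independent weights to all units has rate exactly $(\log N/T)^{1/3}$, for every $q$. Finally, the fourth-root bound that Gao et al. prove for their kernel bootstrap is sharp up to a factor $(\log N)^{1/4}$.

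## 1 Introduction

Tests based on a maximum are attractive for panel data because they can detect a departure in a single unit. Their critical values depend on the dependence along both dimensions. Gao, Liu, Peng and Yan (2025), henceforth GLPY, describe this dependence by the high-dimensional moving average
$$\mathbf x_t=\boldsymbol\mu+\sum_{\ell\ge0}\mathbf B_\ell\boldsymbol\varepsilon_{t-\ell},\qquad t=1,\dots,T,\tag{1}$$
where the $\mathbf B_\ell$ are $N\times N$ matrices and the entries $\varepsilon_{it}$ are i.i.d. To calibrate their test, they estimate
$$F(u)=\Pr\Big(\Big|T^{-1/2}\sum_{t=1}^T(\mathbf x_t-\boldsymbol\mu)\Big|_\infty\le u\Big).\tag{2}$$
Their Theorem 6 uses a kernel of order $q\in\{1,2\}$ and a bandwidth $m\asymp T^{1/(2q+1)}$. When enough moments exist, its leading error term is $(\log N)^{5/4}(m/T)^{1/4}$. We ask how much can be gained by

1. a sharper analysis of the same bootstrap;
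2. other weights that, as GLPY recommend, are common to all units;
3. any procedure at all.

We first review related work. Gaussian approximation of maxima is now well understood, even for singular covariances. Chernozhukov, Chetverikov, Kato and Koike (2026) obtain the sharp root-$T$ rate for bounded independent vectors. Jirak, Peer and Wu (2026) extend it to time series. These approximations use the true covariance. For i.i.d. sub-Gaussian data, Lopes and Masini (2026) also obtain nearly root-$T$ bootstrap rates.

Under serial dependence, the long-run covariance must be learned. Zhang and Cheng (2014), Zhang and Wu (2017), Chang, Chen and Wu (2024) and GLPY do this with blocks or kernels. The usual analysis inserts an entrywise covariance error $\Delta$ into a Gaussian comparison inequality. Without nondegeneracy, this costs $\sqrt\Delta\log N$ (Chernozhukov et al., 2022), which halves the exponent of $T$. For a single series, the classical benchmark is $T^{-q/(2q+1)}$ (Parzen, 1957; Samarov, 1977), and positive semidefinite kernels reach $T^{-2/5}$ (Andrews, 1991). The papers above do not determine whether either rate survives for (2), or what the dimension must cost.

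Our contributions are as follows.

1. Two Gaussian MA(1) panels force the GLPY bootstrap to err by a multiple of $\min\{1,(\log N)(m/T)^{1/4}\}$ when $\log N=o(\sqrt T)$. The halved exponent is therefore real.
2. For Gaussian panels with $\log N\le T^{1/4}$, the best common-weight bootstrap has risk of order $(\log N/T)^{1/3}$. The weights may have any law that does not depend on the data.
3. Under Assumptions 1 and 2 below, the minimax risk has order $(\log N/T^q)^{1/(2q+1)}$.

The table compares worst-case errors for Gaussian innovations and polynomially large $N$, with $\lambda=\log N$. The first row is in probability and the others are in root mean square.

| Procedure | $q=1$ | $q=2$ |
|---|---|---|
| GLPY bootstrap, up to a factor $\lambda^{1/4}$ | $\lambda T^{-1/6}$ | $\lambda T^{-1/5}$ |
| Best common weights | $\lambda^{1/3}T^{-1/3}$ | $\lambda^{1/3}T^{-1/3}$ |
| Best estimator | $\lambda^{1/3}T^{-1/3}$ | $\lambda^{1/5}T^{-2/5}$ |

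Section 2 states the results, Section 3 transfers them to the homogeneity statistic, and Section 4 concludes. All proofs are in the appendices.

**Notations** — We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|_\infty$ for the supremum norm of a function. The imaginary unit is $\mathsf i$, and $I(\cdot)$ is an indicator. $\Pr^*$ and $E^*$ integrate over bootstrap weights only. Positive constants $c,C$ depend only on the fixed parameters in the assumptions and, in Theorem 1, on the kernel. Throughout, $N\ge4$ and
$$\lambda=\log N,\qquad \rho=(\lambda/T^q)^{1/(2q+1)}.$$

## 2 The Setup and Asymptotic Properties

Let $\mathbf b_{\ell i}$ be the $i$th row of $\mathbf B_\ell$, and let $\mathbf b_i$ be the $i$th row of $\mathbf B=\sum_\ell\mathbf B_\ell$.

**Assumption 1.** Fix $q\ge1$, $D>1$, an integer $J\ge4$, and a constant $D_J$ no smaller than the $J$th absolute moment of $N(0,1)$.

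1. The $\varepsilon_{it}$ are i.i.d. with mean 0, variance 1 and $E|\varepsilon_{it}|^J\le D_J$.
2. $\max_i\sum_{\ell\ge0}(1+\ell)^q\|\mathbf b_{\ell i}\|\le D$ and $\min_i\|\mathbf b_i\|\ge1$.

The summability condition is a uniform version of the one in GLPY's Theorem 6. The last condition bounds each long-run variance from below, but $\mathbf B\mathbf B^\top$ may be singular. Let $\mathcal P_q$ be the class of models (1) satisfying Assumption 1, and let $\mathcal G_q$ be its Gaussian subclass. The risk of an estimator over a class $\mathcal P$ is
$$\mathcal R(\widehat F;\mathcal P)=\sup_{\mathcal P}\big(E\|\widehat F-F\|_\infty^2\big)^{1/2}.$$

One construction drives all our lower bounds.

**Example 1.** Let $d=\lfloor\log_4N\rfloor$, so that $d\le\lambda\le3d$. Index $4^d$ units by $(j,\boldsymbol\theta)\in\{1,\dots,2^d\}\times\{-1,1\}^d$, and let the remaining units duplicate the first. For a scalar filter $\psi$, set
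$$x_{(j,\boldsymbol\theta),t}=e_{jt}+\frac1d\sum_{a=1}^d\theta_a\sum_{\ell\ge0}\psi_\ell v_{a,t-\ell},$$
where all $e_{jt}$ and $v_{at}$ are independent $N(0,1)$. This uses $2^d+d\le N$ innovation series. The panel belongs to $\mathcal G_q$ whenever
$$\sum_\ell(1+\ell)^q|\psi_\ell|\le(D-1)\sqrt d.\tag{3}$$

Every pattern of signs occurs among the loadings. Hence $F$ is the distribution function $H_\sigma$ of
$$M+\sigma W,\qquad M=\max_{j\le2^d}|Z_j|,\qquad W=\frac1d\sum_{a=1}^d|Z'_a|,$$
where the $Z_j,Z'_a$ are independent $N(0,1)$ and $\sigma^2=\operatorname{Var}(T^{-1/2}\sum_{t=1}^T\sum_\ell\psi_\ell v_{1,t-\ell})$.

A change of size $s$ in each unit's coefficients can move $\sigma$ by $s\sqrt d$. The maximum itself fluctuates only on the scale $1/\sqrt d$. These two effects produce the factor $\log N$ below.

### 2.1 The Kernel Bootstrap

Let $a(\cdot)$ be a symmetric Lipschitz kernel supported on $[-1,1]$ with nonnegative Fourier transform. Suppose that $(1-a(x))/|x|^q$ has a finite positive limit at zero, with $q\in\{1,2\}$. The GLPY estimator $\widehat F_m$ is the conditional distribution function of $|\mathbf z|_\infty$, where $\mathbf z\sim N(\mathbf 0,\widehat{\boldsymbol\Omega})$ and
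$$\widehat{\boldsymbol\Omega}=\frac1T\sum_{t,s=1}^Ta\Big(\frac{t-s}m\Big)(\mathbf x_t-\bar{\mathbf x})(\mathbf x_s-\bar{\mathbf x})^\top,\qquad \bar{\mathbf x}=\frac1T\sum_{t=1}^T\mathbf x_t.$$

**Theorem 1.** Suppose that $m\to\infty$, $m^q=o(T)$ and $\lambda=o(\sqrt T)$. For every large $T$, there is an MA(1) panel in $\mathcal G_q$ under which
$$\Pr\big(\|\widehat F_m-F\|_\infty\ge c\min\{1,\lambda m^{-q/2}\}\big)\ge2/5.$$

For $m\asymp T^{1/(2q+1)}$ we have $m^{-q/2}\asymp(m/T)^{1/4}$. Thus at most a factor $\lambda^{1/4}$ can be removed from GLPY's leading term. With the Bartlett kernel and this bandwidth, uniform consistency already fails at $\log N\asymp T^{1/6}$.

### 2.2 Bootstraps with Common Weights

Let $\boldsymbol\zeta\in\mathbb R^T$ be any random vector independent of the data. Its law may depend on $N$ and $T$. Define
$$\widehat F_\zeta(u)={\Pr}^*\Big(\Big|\sum_{t=1}^T\zeta_t\mathbf x_t\Big|_\infty\le u\Big).$$
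With nonrandom tuning parameters, this class contains $\widehat F_m$, subsampling, the block bootstrap (Künsch, 1989), its tapered version (Paparoditis and Politis, 2001), and the dependent wild bootstrap (Shao, 2010). Centring is absorbed into $\boldsymbol\zeta$.

**Theorem 2.** Let $q\ge1$ and $\lambda\le T^{1/4}$. For large $T$,
$$c(\lambda/T)^{1/3}\le\inf_{\boldsymbol\zeta}\mathcal R(\widehat F_\zeta;\mathcal G_q)\le C(\lambda/T)^{1/3}.$$
The lower bound already holds over three MA(1) panels.

The obstruction is an overdifferenced component, as arises in the growth rates of series with stationary gaps. Such a component nearly cancels from the sample mean. It survives in the bootstrap in proportion to the roughness of the weights. Smooth weights suppress it, but they occupy few frequencies and so make the bootstrap law noisy.

### 2.3 The Minimax Rate

**Theorem 3.** Let $q\ge1$ and $\rho\le1$. Every estimator $\widehat F$ satisfies
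$$\sup_{\mathcal G_q}\Pr\big(\|\widehat F-F\|_\infty\ge c\rho\big)\ge1/4.$$

The matching upper bound needs a restriction on the dimension.

**Assumption 2.** One of the following holds.

1. $\mathcal P=\mathcal P_q$, $N\le T^\kappa$ for a fixed $\kappa>0$, and $J\ge(8q+4)(\kappa+2)$.
2. $\mathcal P=\mathcal G_q$ and $\lambda\le T^{c_q}$, where $c_q\in(0,1/4]$ is a sufficiently small constant depending only on $q$.

The estimator uses a different bandwidth for each resolution of the maximum. For $\tau>0$, define the smoothed indicator
$$f_{\tau,u}(\mathbf x)=\exp\Big\{-2e^{-u/\tau}\sum_{i=1}^N\cosh(x_i/\tau)\Big\},$$
and put $f_{0,u}(\mathbf x)=I(|\mathbf x|_\infty\le u)$. Set
$$p=\lceil16q\rceil,\qquad r=\lceil2q\rceil+1,\qquad n=\lfloor T/(2p)\rfloor,\qquad j_*=\lceil\log_2(1/\rho)\rceil,$$
$$\tau_j=2^{-j}\lambda^{-3/2},\qquad K_j=\lceil\rho^{-2}2^{-j+j/(2q)}\rceil\qquad(0\le j\le j_*).$$

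---

1. For $s=0,\dots,2p-1$ and $1\le k\le K_0$, compute
$$\mathbf y_{sk}=\sqrt{2/n}\sum_{t=1}^n\cos(\omega_kt)\,\mathbf x_{sn+t},\qquad\omega_k=2\pi(2k-1)/n.$$

2. Form the pilot $\widetilde F(u)=K_0^{-1}\sum_kf_{\tau_{j_*},u}(\mathbf y_{0k})$ and the grids
$$\mathcal U_j=\begin{cases}\{0\}\cup\{\widetilde F^{-1}(i2^{-j}):1\le i<2^j\},&2^j\le\lambda,\\ \{i4^{-j}:0\le i\le8^j\},&2^j>\lambda.\end{cases}$$
For $u\ge0$, let $u_j$ be the largest point of $\mathcal U_j$ not exceeding $u$.

3. Put $g_{0,u}=f_{\tau_0,u_0}$, and $g_{j,u}=f_{\tau_j,u_j}-f_{\tau_{j-1},u_{j-1}}$ for $j\ge1$. Let $w_{jk}$, $k\le K_j$, be the weights giving the intercept in a least-squares regression on $1,\omega_k,\dots,\omega_k^{r-1}$.

4. For $u\ge0$, compute
$$\sum_{j=0}^{j_*}\ \operatorname*{median}_{1\le s\le2p-1}\ \sum_{k=1}^{K_j}w_{jk}\,g_{j,u}(\mathbf y_{sk}),$$
and truncate it to $[0,1]$ to obtain $\widehat F_{\rm ML}(u)$. For $u<0$, set $\widehat F_{\rm ML}(u)=0$.

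---

**Theorem 4.** Under Assumptions 1 and 2, $\mathcal R(\widehat F_{\rm ML};\mathcal P)\le C\rho$ for large $T$. Consequently,
$$\inf_{\widehat F}\mathcal R(\widehat F;\mathcal P)\asymp\Big(\frac{\log N}{T^q}\Big)^{1/(2q+1)}.$$

Common weights are therefore rate optimal for Gaussian panels when $q=1$, and polynomially suboptimal for every $q>1$. The estimator avoids their limitation for the following reason. Fine levels are sensitive to frequency and need a narrow band. They also have variance of order $2^{-j}$, so a narrow band is affordable.

Several ingredients are borrowed. Low-frequency transforms serve as replicates of the sample mean in Müller (2007) and Lazarus, Lewis and Stock (2021). The telescoping sum comes from multilevel Monte Carlo (Giles, 2008; Giles, Nagapetyan and Ritter, 2015). The median is the device of Nemirovsky and Yudin (1983). The function $f_{\tau,u}$ is a version of the soft-maximum smoothing in Chernozhukov, Chetverikov and Kato (2013).

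## 3 Extensions

Consider $\mathbb H_0:\mu_1=\dots=\mu_N$ and the two-sided form of GLPY's statistic,
$$Q_{NT}=\max_i\sqrt T\,|\bar x_i-\bar x|,$$
where $\bar x_i$ is the mean of unit $i$ and $\bar x$ is the grand mean. Let $F_0$ be its null distribution function.

**Proposition 1.**

1. Let Assumption 2 hold, and suppose that the demeaned panel $\mathbf x_t-N^{-1}\mathbf 1\mathbf 1^\top\mathbf x_t$ belongs to $\mathcal P$. Compute $\widehat F_{\rm ML}$ from that panel, and put $\widehat c=\inf\{u:\widehat F_{\rm ML}(u)\ge1-\alpha\}$ for $\alpha\in(0,1)$. For large $T$ and every $\boldsymbol\mu$,
$$E\|\widehat F_{\rm ML}-F_0\|_\infty^2+E|F_0(\widehat c)-(1-\alpha)|^2\le C\rho^2.$$
2. For even $N\ge8$, the lower bounds of Theorems 1–3 hold with $F_0$ in place of $F$.

Demeaning at most doubles $D$. The substantive requirement in part 1 is thus a lower bound on the long-run variances of the demeaned units. The condition $\bar x-\mu=o_P(T^{-1/2})$ in GLPY's Proposition 1 is not used.

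## 4 Conclusion

The power of $T$ in GLPY's bootstrap bound cannot be improved by further analysis. In the Gaussian model, other common weights raise the exponent to $1/3$ and no further. Under Assumptions 1 and 2, the best possible procedure has exponent $q/(2q+1)$, twice GLPY's, and the dimension costs exactly $(\log N)^{1/(2q+1)}$.

These results concern estimation of the null law. They do not bound a test's unconditional size error from below, since estimation errors can average out. Theorem 2 does not cover data-dependent weights, although Theorem 3 does. The multilevel estimator requires $q$ to be known. We have not optimized its moment condition or studied its finite-sample performance.

# Appendices

The symbol $\Lambda$ denotes a quantity bounded by $C\{\log(NT)\}^C$, which may change between lines. We also put
$$\delta=T^{-1/2+1/(8q+4)},\qquad\text{so that}\qquad\delta\le\rho^{1+1/(4q)}.$$
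Under Assumption 2, $\rho\le T^{-1/4}$ for large $T$. We use finitely many relations of the form $\Lambda\rho^c\to0$. They are automatic under Assumption 2.1. Under Assumption 2.2 the exponents involved depend only on $q$, and $c_q$ is chosen to make these relations hold.

## A1 Some Facts

**On Gaussian maxima** — Let $\mathbf Y\in\mathbb R^k$, $k\ge2$, be Gaussian with all standard deviations at least $\underline\sigma$. Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) states that, for all $\mathbf y$ and $v>0$,
$$\Pr(\mathbf Y\le\mathbf y+v\mathbf 1)-\Pr(\mathbf Y\le\mathbf y)\le Cv\sqrt{\log k}/\underline\sigma.\tag{A.1}$$
If $\mathbf Y$ is centred with all standard deviations at most $\bar\sigma$, then $(E|\mathbf Y|_\infty^b)^{1/b}\le C_b\bar\sigma\sqrt{\log k}$ for $b\ge1$.

**On Example 1** — By the Gumbel limit for normal maxima, $\sqrt d\,(M-\operatorname{median}M)$ is tight over $d\ge1$. Also $\operatorname{Var}W\le1/d$. Hence there is an absolute constant $C_1$ such that, for each $\sigma\in[0,1]$, some interval $\mathcal I_\sigma$ of length $C_1/\sqrt d$ satisfies
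$$\Pr(M+\sigma W\in\mathcal I_\sigma)\ge0.95.\tag{A.2}$$
If $W<0.01$, at least half of the $|Z'_a|$ are below $0.02$. Markov's inequality therefore gives
$$\Pr(W\ge0.01)\ge0.96.\tag{A.3}$$
Conditioning on $W$ and applying (A.1) gives $\|H_\sigma-H_0\|_\infty\le C\sigma\sqrt d$.

**On nonnegative shifts** — For random variables $S$ and $R\ge0$ and a bounded interval $\mathcal I$,
$$\sup_u\{\Pr(S\le u)-\Pr(S+R\le u)\}\ge\tfrac12E\big[I(S\in\mathcal I)\min\{1,R/|\mathcal I|\}\big].\tag{A.4}$$
To see this, integrate $\Pr(S\le u<S+R)$ over $\mathcal I\cup(\mathcal I+|\mathcal I|)$.

## A2 Preliminary Lemmas

**Lemma A1.** Let $\tau\ge0$ and $u\in\mathbb R$.

1. If $|\mathbf x-\mathbf x'|_\infty\le v$, then $f_{\tau,u-v}(\mathbf x)\le f_{\tau,u}(\mathbf x')\le f_{\tau,u+v}(\mathbf x)$.
2. For $\tau>0$, the $b$th derivative of $f_{\tau,u}$ in directions $\mathbf v_1,\dots,\mathbf v_b$ is bounded in absolute value by $C_b\tau^{-b}\prod_l|\mathbf v_l|_\infty$.
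3. If $\mathbf X\in\mathbb R^N$ is Gaussian, with any mean and standard deviations at least $1/4$, then for $v>0$,
$$Ef_{\tau,u+v}(\mathbf X)-Ef_{\tau,u}(\mathbf X)\le Cv\sqrt\lambda,\qquad E|f_{\tau,u}(\mathbf X)-f_{0,u}(\mathbf X)|\le C\tau\lambda^{3/2}.$$
4. If $\mathbf X,\mathbf X'$ are centred and jointly Gaussian, with standard deviations at least $1/2$ and $\max_i\operatorname{Var}(X_i-X_i')\le v^2$, then
$$|Ef_{\tau,u}(\mathbf X)-Ef_{\tau,u}(\mathbf X')|\le C\lambda v.$$

Part 4 and its proof follow Lemma 2.4 of Jirak, Peer and Wu (2026).

**Lemma A2.** Let Assumptions 1 and 2 hold, and let $n\asymp T$. Let $\mathbf c_1,\dots,\mathbf c_n$ be vectors of dimension at most four, with $\sum_t\mathbf c_t\mathbf c_t^\top=\mathbf I$ and $\|\mathbf c_t\|\le2/\sqrt n$. Put $\eta=1/n$ if $\sum_t\mathbf c_t^{\otimes3}=0$, and $\eta=n^{-1/2}$ otherwise.

Stack the vectors $\boldsymbol\xi_l=\sum_t\mathbf c_t\varepsilon_{lt}$, $l\le N$, into $\boldsymbol\xi$, and let $\mathbf Z$ be standard normal of the same dimension. Let $\mathbf A,\mathbf A'$ each have $N$ rows, all with norms in $[1/2,D]$. For $f=f_{\tau,u}$ and $f'=f_{\tau',u'}$ with $\tau,\tau'\ge\delta$,
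$$\big|E[f(\mathbf A\boldsymbol\xi)f'(\mathbf A'\boldsymbol\xi)]-E[f(\mathbf A\mathbf Z)f'(\mathbf A'\mathbf Z)]\big|\le\Lambda\eta.$$
The same bound holds with $f'\equiv1$.

**Lemma A3.** Let Assumption 1 hold, and put $\mathbf B(\omega)=\sum_\ell\mathbf B_\ell e^{\mathsf i\omega\ell}$. Consider at most $T$ vectors of the form
$$n^{-1/2}\sum_{t=1}^ne^{\mathsf i\omega t}\{\mathbf x_{t_0+t}-\boldsymbol\mu-\mathbf B(\omega)\boldsymbol\varepsilon_{t_0+t}\},\qquad n\asymp T.$$
Under Assumption 2, all their entries have modulus at most $\delta/2$ with probability at least $1-C/T$. For Gaussian innovations and any $N$, this holds with $C\sqrt{\log(NT)/T}$ in place of $\delta/2$.

## A3 Proofs of the Main Results

Put $c_0=\min\{1,(D-1)/(1+2^q)\}$. We use three panels in $\mathcal G_q$.

- Panel 1 is Example 1 with $\psi=0$.
- Panel 2 is Example 1 with $\psi_0=-\psi_1=c_0\sqrt d$ and all other coefficients zero.
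- Panel 3 has $x_{it}=e_{1t}$ for every $i$.

Write $F^{(1)},F^{(2)}$ for the targets in the first two panels. In Panel 2, $\sigma=c_0\sqrt{2d/T}$, so
$$\|F^{(1)}-F^{(2)}\|_\infty\le Cd/\sqrt T.\tag{A.5}$$

For weights $\boldsymbol\zeta$, put $\zeta_0=\zeta_{T+1}=0$ and $\|\nabla\boldsymbol\zeta\|^2=\sum_{t=0}^T(\zeta_{t+1}-\zeta_t)^2$. Build Panels 1 and 2 from the same innovations. By summation by parts, their bootstrap statistics are $S$ and $S+R$, where
$$S=\max_j\Big|\sum_t\zeta_te_{jt}\Big|,\qquad R=c_0\sqrt d\,\|\nabla\boldsymbol\zeta\|\,W^*.\tag{A.6}$$
Given $\boldsymbol\zeta$, the variable $W^*$ has the law of $W$. On the event $\boldsymbol\zeta=\mathbf 0$, we take it to be an independent copy of $W$.

**Proof of Theorem 1.** Let $\boldsymbol\zeta'$ be centred Gaussian with covariances $T^{-1}a((t-s)/m)$. Obtain $\boldsymbol\zeta$ by subtracting its time average. Then $\widehat F_m=\widehat F_\zeta$.

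The quadratic form $V=\sum_{t=1}^{T-1}(\zeta'_{t+1}-\zeta'_t)^2$ satisfies $V\le\|\nabla\boldsymbol\zeta\|^2$ and
$$EV=2(1-1/T)\{1-a(1/m)\}\ge cm^{-q}.$$
Diagonalizing $V$ gives $Ee^{-sV}\le(1+2sEV)^{-1/2}$. Taking $s=1/(2\epsilon EV)$ yields $\Pr(V\le\epsilon EV)\le\sqrt{e\epsilon}$.

By this bound and (A.3), the event $\mathcal E=\{R\ge c\sqrt d\,m^{-q/2}\}$ has probability at least $0.95$ for small $c$. By Markov's inequality, $\Pr^*(\mathcal E)\ge1/2$ with probability at least $0.9$.

Suppose that this occurs and that $\|\widehat F_m^{(1)}-F^{(1)}\|_\infty\le0.1$. Then (A.2) gives $\Pr^*(S\in\mathcal I_0)\ge3/4$. Applying (A.4) under $\Pr^*$ gives
$$\|\widehat F_m^{(1)}-\widehat F_m^{(2)}\|_\infty\ge\tfrac18\min\{1,cdm^{-q/2}\}.$$
The bound (A.5) is negligible compared with the right side. Hence, with probability at least $0.9$, at least one of the two errors exceeds $c\min\{1,\lambda m^{-q/2}\}$. For one of the two panels, this happens with probability at least $0.45$. ∎

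**Proof of Theorem 2.** We begin with the lower bound. Let $\epsilon$ be the largest root-mean-square error over Panels 1–3. We may assume that $\epsilon$ is below a small constant, and in particular that $\epsilon\le0.01$.

*Step 1: the weights are smooth.* The unconditional distribution function of a bootstrap statistic is $E\widehat F_\zeta$, which is within $\epsilon$ of its target. Thus $\Pr(S\in\mathcal I_0)\ge0.93$. By (A.4)–(A.6),
$$E\big[I(S\in\mathcal I_0,\ W^*\ge0.01)\min\{1,cd\|\nabla\boldsymbol\zeta\|\}\big]\le C(\epsilon+d/\sqrt T).$$
The event in the indicator has probability at least $0.89$, and the right side is small. By Markov's inequality, with probability at least $0.8$,
$$\|\nabla\boldsymbol\zeta\|\le h:=C(\epsilon/d+T^{-1/2}).\tag{A.7}$$

*Step 2: the weights have mass on few frequencies.* In Panel 3, the law of $\|\boldsymbol\zeta\||Z|$ is within $0.01$ of the law of $|Z|$, where $Z$ is an independent standard normal. Evaluating both laws at $0.1$ and at $2$ gives
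$$\Pr(\|\boldsymbol\zeta\|<1/20)\le0.1,\qquad\Pr(\|\boldsymbol\zeta\|>20)\le0.1.$$

The quadratic form $\|\nabla\boldsymbol\zeta\|^2$ has eigenvalues $4\sin^2\{\pi k/(2T+2)\}\ge(k/T)^2$, for $1\le k\le T$. Let $\boldsymbol\Pi$ project onto the first $K=\min\{T,\lceil40Th\rceil\}$ eigenvectors. Under (A.7), $\|\boldsymbol\zeta-\boldsymbol\Pi\boldsymbol\zeta\|\le1/40$. Therefore
$$\Pr\big(\|\boldsymbol\Pi\boldsymbol\zeta\|\ge1/40,\ \|\boldsymbol\zeta\|\le20\big)\ge0.6.\tag{A.8}$$

*Step 3: the bootstrap law is noisy.* In Panel 3, put $\mathbf e=(e_{11},\dots,e_{1T})^\top$ and
$$\Gamma=E^*e^{-(\boldsymbol\zeta^\top\mathbf e)^2/2}=\int_0^\infty ue^{-u^2/2}\widehat F_\zeta(u)\,du.$$
Then $|\Gamma-2^{-1/2}|\le\|\widehat F_\zeta-F\|_\infty$. Gaussian integration by parts, conditional on $\boldsymbol\zeta$, gives
$$E\big[(\Gamma-2^{-1/2})(\|\boldsymbol\Pi\mathbf e\|^2-K)\big]=-E\frac{\|\boldsymbol\Pi\boldsymbol\zeta\|^2}{(1+\|\boldsymbol\zeta\|^2)^{3/2}}.$$
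By (A.8), the right side is at most $-c$. By the Cauchy–Schwarz inequality, the left side has modulus at most $\epsilon\sqrt{2K}$. Hence
$$\epsilon^2(T\epsilon/d+\sqrt T)\ge c,$$
so $\epsilon\ge c\min\{(d/T)^{1/3},T^{-1/4}\}$. The minimum is its first term because $d\le T^{1/4}$.

*Step 4: the upper bound.* Take $K=\lceil(T/\lambda)^{2/3}\rceil$ and $\zeta_t=\sqrt{2/T}\cos(2\pi kt/T)$, with $k$ uniform on $\{1,\dots,K\}$. Then $\widehat F_\zeta$ is the empirical distribution function of the maximum norms of $K$ cosine transforms.

Let $\mathbf Z,\mathbf Z'$ be independent $N(\mathbf 0,\mathbf I_N)$, and define
$$\mathbf X(\omega)=\operatorname{Re}\{\mathbf B(\omega)(\mathbf Z+\mathsf i\mathbf Z')\},\qquad G(u)=\Pr(|\mathbf X(0)|_\infty\le u).$$
Each coordinate of $\mathbf X(\omega)-\mathbf X(0)$ has standard deviation at most $D|\omega|$. For $|\omega|\le1/(2D)$, Lemma A1.4 therefore gives
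$$|Ef_{\tau,u}(\mathbf X(\omega))-Ef_{\tau,u}(\mathbf X(0))|\le C\lambda|\omega|\qquad(\tau\ge0).\tag{A.9}$$

Put $v=C\sqrt{\log(NT)/T}$. By Lemma A3, outside an event of probability $C/T$, the cosine transforms are within $v$ of independent vectors distributed as $\mathbf X(2\pi k/T)$. The same lemma and Lemma A1.3 give $\|F-G\|_\infty\le Cv\sqrt\lambda$.

The empirical distribution function of $K$ independent variables deviates from its mean by at most $4/\sqrt K$ in root-mean-square supremum norm. This follows from symmetrization and Doob's inequality. The risk is thus at most
$$C\big(K^{-1/2}+\lambda K/T+v\sqrt\lambda\big)\le C(\lambda/T)^{1/3},$$
where the last step uses $\lambda\le T^{1/4}$. ∎

**Proof of Theorem 3.** Put $m_0=\lceil T\rho^2\rceil\le T$ and $\vartheta=c_2\rho/\sqrt d$, for a small constant $c_2$. In Example 1, compare the filters
$$\psi_\ell=c_0I(\ell=0),\qquad\psi'_\ell=\psi_\ell+\frac{c_0\vartheta}{m_0}I(\ell<m_0).$$
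Since $T\rho^2\ge1$, we have $\vartheta m_0^q\le2^qc_2\lambda/\sqrt d\le\sqrt d$. Both filters therefore satisfy (3).

We first separate the targets. The first filter gives $\sigma=c_0$. The second gives
$$\sigma'^2\ge c_0^2\Big\{1+\frac{2\vartheta}{m_0}\sum_{\ell<m_0}(1-\ell/T)\Big\}\ge c_0^2(1+\vartheta).$$
Apply (A.2)–(A.4) with $S=M+\sigma W$ and $R=(\sigma'-\sigma)W$. This gives $\|H_\sigma-H_{\sigma'}\|_\infty\ge c\vartheta\sqrt d=cc_2\rho$.

We next compare the two experiments. In both, the data are the same function of the $e_{jt}$ and of $d$ independent filtered series of length $T$. Each such series has covariance $c_0^2\mathbf I$ under $\psi$ and $c_0^2(\mathbf I+\mathbf A)$ under $\psi'$. Here $\mathbf A$ is Toeplitz with symbol
$$|1+\vartheta k(\omega)|^2-1,\qquad k(\omega)=m_0^{-1}\sum_{\ell<m_0}e^{\mathsf i\omega\ell}.$$
The symbol has modulus at most $3\vartheta|k(\omega)|\le1/2$, so the eigenvalues of $\mathbf A$ lie in $[-1/2,1/2]$. Parseval's identity gives $\operatorname{tr}\mathbf A^2\le9T\vartheta^2/m_0$. The Kullback–Leibler divergence is therefore at most
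$$\frac d2\{\operatorname{tr}\mathbf A-\log\det(\mathbf I+\mathbf A)\}\le\frac d2\operatorname{tr}\mathbf A^2\le\frac92c_2^2.$$
For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/2$.

The events that $\widehat F$ is within $cc_2\rho/3$ of $H_\sigma$, and of $H_{\sigma'}$, are disjoint. One of them must fail with probability at least $1/4$ under its own model. ∎

**Proof of Theorem 4.** We retain $\mathbf X(\omega)$ and $G$ from the proof of Theorem 2, and take $T$ large. In particular, $\tau_{j_*}\ge\delta$ and $2^{j_*}>\lambda$.

*Step 1: reduction to $G$.* With $v=\delta\log(2NT)$, the definition of $f_{\tau,u}$ gives
$$f_{\delta,u-v}-1/T\le f_{0,u}\le f_{\delta,u+v}+1/T.$$
Apply Lemma A3 with $\omega=0$ and $n=T$, then Lemma A2 with $\mathbf c_t=T^{-1/2}$, and then Lemma A1.3. The result is
$$\|F-G\|_\infty\le\Lambda\delta\le\rho.\tag{A.10}$$

*Step 2: the transforms are nearly pairwise independent.* Define
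$$\widetilde{\mathbf y}_{sk}=\operatorname{Re}\Big\{\mathbf B(\omega_k)\sqrt{2/n}\sum_{t=1}^ne^{\mathsf i\omega_kt}\boldsymbol\varepsilon_{sn+t}\Big\}.$$
The cosine weights sum to zero, so $\boldsymbol\mu$ cancels from $\mathbf y_{sk}$. By Lemma A3, the event
$$\mathcal E=\Big\{\max_{s,k}|\mathbf y_{sk}-\widetilde{\mathbf y}_{sk}|_\infty\le\delta\Big\}$$
has probability at least $1-C/T$. The families $(\widetilde{\mathbf y}_{sk})_k$, $s\ge1$, are independent of each other and of the pilot.

For $k\ne k'$, take
$$\mathbf c_t=\sqrt{2/n}\,(\cos\omega_kt,\ \sin\omega_kt,\ \cos\omega_{k'}t,\ \sin\omega_{k'}t)^\top.$$
For $k=k'$, keep only the first two entries. A signed sum of three odd integers is nonzero, and $6K_0<n$. Hence $\sum_t\mathbf c_t^{\otimes3}=0$.

Lemma A2 now applies with $\eta=1/n$. Up to an error $\Lambda/T$, the means and pairwise product moments of our smoothed indicators at the $\widetilde{\mathbf y}_{sk}$ equal those at independent vectors distributed as $\mathbf X(\omega_k)$.

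*Step 3: bandwidths and weights.* Put $h_j=\omega_{K_j}$. Since $\rho^{-2}/T=(\rho/\lambda)^{1/q}$ and $2^j\le2/\rho$,
$$\lambda h_j^q\le C\rho2^{-j/2},\qquad2^jh_j\le C\rho^{1/(2q)}.\tag{A.11}$$
In particular, $\lambda h_j\le2^{-j}$.

We have $K_j\ge1/(2\rho)\to\infty$. The normalized Gram matrix of the regressors $(\omega_k/h_j)^b$, $0\le b<r$, thus converges to the nonsingular Hilbert matrix, uniformly in $j$. Consequently,
$$|w_{jk}|\le C/K_j,\qquad\sum_kw_{jk}\omega_k^b=I(b=0)\quad(0\le b<r).\tag{A.12}$$

*Step 4: the grids.* Step 2, Lemma A1 and (A.9) give
$$\sup_uE|\widetilde F(u)-G(u)|\le C(K_0^{-1/2}+\lambda h_0+\rho)+\Lambda\delta\le\lambda^{-2}.$$
Use this bound at the quantiles of $G$ of orders $i/\lceil\lambda\rceil$, for $1\le i<\lceil\lambda\rceil$. By monotonicity, $E\|\widetilde F-G\|_\infty\le C/\lambda$. Thus $\Xi=1+\lambda\|\widetilde F-G\|_\infty$ satisfies $E\Xi\le C$.

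If $2^j\le\lambda$, then $\widetilde F(u)-\widetilde F(u_j)\le2^{-j}$, and so $G(u)-G(u_j)\le2\Xi2^{-j}$. If $2^j>\lambda$, then Lemma A1.3 and $E|\mathbf X(0)|_\infty^2\le C\lambda$ give
$$G(u)-G(u_j)\le C\sqrt\lambda\,4^{-j}+1-G(2^j)\le C2^{-j}.\tag{A.13}$$

Condition on the pilot from now on, and fix $g=g_{j,u}$. For $j\ge1$, replace both terms of $g$ by indicators using Lemma A1.3, and then apply (A.9) with $\tau=0$. For $0\le\omega\le h_j$, this gives
$$Eg(\mathbf X(\omega))^2\le E|g(\mathbf X(\omega))|\le C\Xi2^{-j}.\tag{A.14}$$
For $j=0$ the bound is trivial.

*Step 5: bias at one level.* Let $\mathbf X^\circ(\omega)$ be obtained from $\mathbf X(\omega)$ by replacing each $e^{\mathsf i\omega\ell}$ with $\sum_{0\le b<q}(\mathsf i\omega\ell)^b/b!$. The replacement error has modulus at most $2|\omega\ell|^q$. Each coordinate of $\mathbf X(\omega)-\mathbf X^\circ(\omega)$ therefore has standard deviation at most $2D|\omega|^q$. By Lemma A1.4,
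$$|Eg(\mathbf X(\omega))-Eg(\mathbf X^\circ(\omega))|\le C\lambda h_j^q\qquad(0\le\omega\le h_j).$$
This bound does not depend on the smoothing scale.

The vector $\mathbf X^\circ(\omega)$ is a polynomial in $\omega$ whose Gaussian coefficients have coordinate variances at most $D^2$. By Lemma A1.2, the $r$th derivative of $\omega\mapsto Eg(\mathbf X^\circ(\omega))$ is bounded by $\Lambda\tau_j^{-r}$ on $[0,1]$. Taylor's theorem, (A.11) and (A.12) yield
$$\begin{aligned}\Big|\sum_kw_{jk}Eg(\mathbf X(\omega_k))-Eg(\mathbf X(0))\Big|&\le C\lambda h_j^q+\Lambda(h_j/\tau_j)^r\\&\le C\rho2^{-j/2}+\Lambda\rho^{1+1/(2q)}.\end{aligned}\tag{A.15}$$

*Step 6: total error at one level.* By Step 2, (A.12) and (A.14),
$$\operatorname{Var}\Big(\sum_kw_{jk}g(\widetilde{\mathbf y}_{sk})\Big)\le\frac{C\Xi2^{-j}}{K_j}+\frac\Lambda T\le C\Xi\rho^22^{-j/(2q)}+\frac\Lambda T.\tag{A.16}$$

Let $\bar g$ be the sum of $f_{\tau_l,u_l+\delta}-f_{\tau_l,u_l-\delta}$ over $l\in\{j-1,j\}$ with $l\ge0$. On $\mathcal E$, Lemma A1.1 gives $|g(\mathbf y_{sk})-g(\widetilde{\mathbf y}_{sk})|\le\bar g(\widetilde{\mathbf y}_{sk})$. Step 2 and Lemma A1.3 give $E\bar g(\widetilde{\mathbf y}_{sk})\le\Lambda\delta$. On $\mathcal E$, the error of segment $s$ is thus at most
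$$\Delta_s(g)=\Big|\sum_kw_{jk}g(\widetilde{\mathbf y}_{sk})-Eg(\mathbf X(0))\Big|+\sum_k|w_{jk}|\,\bar g(\widetilde{\mathbf y}_{sk}).$$
These variables are independent over $s$. By (A.15), (A.16) and $2^j\le2/\rho$,
$$E\Delta_s(g)\le C\sqrt\Xi\,\rho2^{-j/(4q)}+\Lambda\rho^{1+1/(4q)}\le\beta_j:=C\sqrt\Xi\,\rho2^{-j/(5q)}.$$

*Step 7: summing the levels.* The median of $2p-1$ variables exceeds a threshold only if at least $p$ of them do. As $u$ varies, there are at most $3\cdot8^j$ distinct functions $g_{j,u}$. Markov's inequality and independence give
$$\Pr\Big(\sup_u\operatorname*{median}_s\Delta_s(g_{j,u})>x\beta_j\Big)\le C8^jx^{-p}.$$
The root mean square of this supremum is therefore at most $C2^{3j/p}\beta_j$. Since $3/p<1/(5q)$, these bounds sum over $j$ to at most $C\sqrt\Xi\,\rho$.

The targets of the levels telescope:
$$\sum_{j=0}^{j_*}Eg_{j,u}(\mathbf X(0))=Ef_{\tau_{j_*},u_{j_*}}(\mathbf X(0)).$$
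By Lemma A1.3 and (A.13), the right side is within $C\rho$ of $G(u)$. Truncation to $[0,1]$ cannot increase the error. Averaging over the pilot gives
$$E\|\widehat F_{\rm ML}-G\|_\infty^2\le C\rho^2E\Xi+\Pr(\mathcal E^c)\le C\rho^2.\tag{A.17}$$
Together with (A.10), this proves the upper bound. Theorem 3 supplies the lower bound. ∎

**Proof of Proposition 1.** For the demeaned panel, the target (2) is $F_0$. The estimator does not depend on $\boldsymbol\mu$. Since $G$ is continuous,
$$|F_0(\widehat c)-(1-\alpha)|\le\|\widehat F_{\rm ML}-G\|_\infty+\|F_0-G\|_\infty,$$
with the convention $F_0(\infty)=1$. Part 1 follows from (A.10) and (A.17).

For part 2, build each lower-bound panel on $N/2$ units and append its negative. The cross-sectional mean is then zero. The maximum, its bootstrap versions and the information in the data are unchanged. ∎

## A4 Proofs of the Preliminary Lemmas

**Proof of Lemma A1.** Part 1 follows from $\cosh(x+v)\le e^{|v|}\cosh x$.

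For part 2, write $f_{\tau,u}=e^{-S}$. The $b$th directional derivative of $S$ is bounded by $S\tau^{-b}\prod_l|\mathbf v_l|_\infty$. The claim follows from the chain rule, because $S^ke^{-S}$ is bounded for each $k$.

For part 3, let $U$ and $U_{i,\pm}$ be independent with distribution function $\exp(-e^{-x})$. For $\tau>0$,
$$f_{\tau,u}(\mathbf x)=\Pr(\pm x_i+\tau U_{i,\pm}\le u\text{ for all }i,\pm)=\Pr(s_\tau(\mathbf x)+\tau U\le u),$$
where $s_\tau(\mathbf x)=\tau\log\{2\sum_i\cosh(x_i/\tau)\}$. The first representation also holds at $\tau=0$. Conditioning on the $U_{i,\pm}$ and applying (A.1) to $(\mathbf X,-\mathbf X)$ proves the first inequality.

Next, $0\le s_\tau(\mathbf x)-|\mathbf x|_\infty\le\tau\log(2N)$. Hence the second expectation in part 3 is at most
$$\Pr\big(\big||\mathbf X|_\infty-u\big|\le\tau\{\log(2N)+|U|\}\big)\le C\tau\lambda^{3/2}.$$

For part 4, represent $(\mathbf X,\mathbf X')$ as $2^{-1/2}$ times the sum of two independent copies of itself. Replace one summand of $\mathbf X$ at a time by its counterpart in $\mathbf X'$. At each replacement, condition on the pair being exchanged, and apply parts 1 and 3 to the other summand. Each replacement costs at most $C\sqrt\lambda\,E|\mathbf X-\mathbf X'|_\infty\le C\lambda v$. ∎

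**Proof of Lemma A2.** For Gaussian innovations the difference is zero, so we work under Assumption 2.1. We turn an Edgeworth expansion into a small displacement of a Gaussian vector. This idea appears in Davie (2014), and we implement it with the flow of Moser (1965).

*Step 1: the characteristic function.* Let $\chi$ be the characteristic function of $\boldsymbol\xi_1$. Its cumulants of order $b$, for $3\le b<J$, are $O(n^{1-b/2})$. Those of order three vanish when $\eta=1/n$, so all of them are $O(\eta)$.

Expand $\log\chi$ through order $J-1$, and then expand the exponential of its terms of degree at least three to $J$ terms. For $\|\mathbf v\|\le\log n$, this gives
$$\chi(\mathbf v)=e^{-\|\mathbf v\|^2/2}\{1+\eta Q(\mathsf i\mathbf v)\}+O(\Lambda n^{1-J/2}).$$
The polynomial $Q$ has bounded degree, bounded real coefficients, and no terms of degree below three. The moment bound also gives $|\chi(\mathbf v)|\le e^{-\|\mathbf v\|^2/4}$ for $\|\mathbf v\|\le c_1\sqrt n$, with $c_1$ small.

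Let $\phi$ be the standard normal density. The leading term above is the Fourier transform of
$$\nu=\phi+\eta Q(-\nabla)\phi=:\phi(1+\eta P),$$
where $P$ is a polynomial.

*Step 2: smooth test functions.* Choose a real even Schwartz function $k$ whose Fourier transform equals one near zero and vanishes for $\|\mathbf v\|\ge c_1$. Let $k_n$ be its dilation to scale $n^{-1/2}$, with integral one.

By Step 1 and Fourier inversion, $(\operatorname{Law}(\boldsymbol\xi_1)-\nu)*k_n$ is bounded by $\Lambda n^{1-J/2}$. Its absolute integral outside the ball of radius $\sqrt n$ is $O(n^{-J/2})$, because $\boldsymbol\xi_1$, $|\nu|$ and $|k_n|$ have bounded moments up to order $J$. That ball has volume $O(n^2)$. The $L^1$ norm is therefore at most $\Lambda n^{3-J/2}$.

Let $|\varphi|\le1$ have $b$th derivatives bounded by $C_b\delta^{-b}$ for every $b$. All moments of $k$ of positive order vanish, so $\|\varphi-\varphi*k_n\|_\infty\le C_b(\delta\sqrt n)^{-b}$. Taking $b$ large gives
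$$\Big|E\varphi(\boldsymbol\xi_1)-\int\varphi\,\nu\Big|\le\Lambda n^{3-J/2}.\tag{A.18}$$

*Step 3: a small displacement.* Since $Q$ has no constant term, $P\phi=-\operatorname{div}(\phi\mathbf h)$ for a polynomial vector field $\mathbf h$ of bounded degree and coefficients. For $\|\mathbf z\|\le2\log n$ and $t\in[0,1]$, put
$$\nu_t=\phi(1+t\eta P),\qquad\mathbf u_t=\frac{\eta\mathbf h}{1+t\eta P}.$$
On this region, for large $n$, we have $\eta|P|\le1/2$ and $\|\mathbf u_t\|\le\Lambda\eta\le1$. Moreover,
$$\partial_t\nu_t+\operatorname{div}(\nu_t\mathbf u_t)=0.$$

The time-one flow $\Psi$ of $\mathbf u_t$ is thus defined on $\mathcal B=\{\|\mathbf z\|\le\log n\}$. By Liouville's formula, it carries $\phi$ restricted to $\mathcal B$ to $\nu$ restricted to $\Psi(\mathcal B)$. Running the flow backwards shows that $\Psi(\mathcal B)$ contains the ball of radius $\log n-1$.

For each block $\mathbf Z_l$ of $\mathbf Z$, put $\mathbf V_l=\Psi(\mathbf Z_l)-\mathbf Z_l$ if $\mathbf Z_l\in\mathcal B$, and $\mathbf V_l=\mathbf 0$ otherwise. Then $\|\mathbf V_l\|\le\Lambda\eta$, and $\mathbf Z_l+\mathbf V_l$ has density
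$$\nu'=\nu I_{\Psi(\mathcal B)}+\phi I_{\mathcal B^c}.$$
By Gaussian tail bounds, $\int(1+\|\mathbf z\|)|\nu'-\nu|$ decays faster than every power of $n$. Since $\int\mathbf z\,\nu=\mathbf 0$, so does $\|E\mathbf V_l\|$.

*Step 4: replacement.* Replace $\boldsymbol\xi_l$ by $\mathbf Z_l+\mathbf V_l$, one $l$ at a time. The entries of $\mathbf A$ and $\mathbf A'$ are bounded, so Lemma A1.2 allows us to use (A.18) conditionally on the other blocks. The total cost is at most $N\Lambda n^{3-J/2}\le C/n$.

Stack the $\mathbf V_l$ into $\mathbf V$. Its blocks are independent, and the rows of $\mathbf A,\mathbf A'$ have bounded Euclidean norms. Hoeffding's inequality and a union bound give
$$|\mathbf A\mathbf V|_\infty+|\mathbf A'\mathbf V|_\infty\le\Lambda\eta$$
with probability at least $1-1/n$. By parts 1 and 3 of Lemma A1, removing $\mathbf V$ costs at most $\Lambda\eta$. ∎

**Proof of Lemma A3.** Each vector in the statement equals
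$$n^{-1/2}\sum_{\ell\ge1}e^{\mathsf i\omega\ell}\mathbf B_\ell\Big(\sum_{t=1-\ell}^{n-\ell}-\sum_{t=1}^n\Big)e^{\mathsf i\omega t}\boldsymbol\varepsilon_{t_0+t}.$$
The difference of the two inner sums has at most $2\ell$ terms. By Rosenthal's inequality, the $i$th entry of $\mathbf B_\ell\boldsymbol\varepsilon_t$ has $L^J$ norm at most $C\|\mathbf b_{\ell i}\|$. Every entry of the displayed vector therefore has $L^J$ norm at most $C/\sqrt T$.

Under Assumption 2.1, Markov's inequality bounds the failure probability by
$$CNT(\delta\sqrt T)^{-J}\le CT^{\kappa+1-J/(8q+4)}\le C/T.$$
For Gaussian innovations, the real and imaginary parts are Gaussian with variances at most $C/T$. A union bound gives the threshold $C\sqrt{\log(NT)/T}$. Under Assumption 2.2, this threshold is at most $\delta/2$ for large $T$. ∎
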